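# Bias Corrections That Do No Harm: Monotone Informative Visiting and Observation in Longitudinal EHR Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An electronic health record contains a biomarker value only if the patient visits and a test is then ordered. Both events can depend on unmeasured health, and simulations show that adjusting for this selection can leave more bias than ignoring it. We determine which corrections are protected from this failure and how much bias they can remove.

Our target is the mean biomarker level in a covariate stratum. We assume that visits are Poisson given a frailty, that each patient has a constant ordering probability, and that the biomarker is monotonically related to the patient's expected number of tests. No latent distribution or link function is specified. We characterize the count-based weighting estimators whose limit always lies between the truth and the limit of the naive average of patient means. Given a second-moment bound, we also construct a consistent estimator that lies between the naive estimate and the truth with prescribed probability at every sample size.

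Suppose further that every patient expects at least $a>0$ tests. For bounded results, the smallest remaining fraction of the naive bias that any procedure with total variation sensitivity $M$ can guarantee is $\exp\{-4\sqrt{a\log M/\pi}\}$, up to a factor of order $\log M$. Explicit weights attain this bound. Without monotonicity the fraction is one. We also obtain finite-sample confidence intervals whose length is of root-$n$ order whenever the naive bias is. Finally, safe correction remains possible when ordering after the first test follows an arbitrary rule, provided that results are bounded, trajectories have no time trend and the initial ordering probabilities are bounded below.

## 1 Introduction

Laboratory values in an electronic health record (EHR) pass through two filters. The patient must attend a clinic, and a clinician must order the test. Dependence of the first filter on unmeasured health is called informative presence (IP), and dependence of the second is called informative observation (IO). Together they determine how often each patient is measured and which patients are never measured. In the All of Us cohort analyzed by Yang, Shi and Mukherjee (2026), about half of the patients who attended a clinic had no glucose value.

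The usual remedies are inverse intensity weighting (Lin, Scharfstein and Rosenheck, 2004) and joint models with shared random effects (Liang, Lu and Ying, 2009). EHRJoint (Du, Shi and Mukherjee, 2025) and GIVEHR (Yang et al., 2026) extend the latter to both filters. Each is justified under its own model, and outside that model an adjustment can be harmful. In a comparison of 21 procedures, Yang et al. found that methods adjusting only for IP were often more biased than methods adjusting for nothing. Neuhaus, McCulloch and Boylan (2018) reported related failures. An analyst who does not know the mechanism therefore needs to know whether any correction is certain to help, and by how much.

Existing distribution-free theory does not settle this question. Ali (2026) studies a model equivalent to ours with binary results, a bounded test rate and unrestricted dependence. The minimax risk there decays more slowly than every power of the sample size, and detecting whether the pooled mean is biased is equally hard. Ali's adaptive estimator has parametric risk when that bias is exactly zero. Beyhum et al. (2026) obtain exponentially small bias in panel models as the number of periods grows. Ma et al. (2026) construct adaptive intervals under a contamination model for missingness. These guarantees do not compare the error of a corrected analysis with the error it was meant to remove.

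We make that comparison under one qualitative restriction: patients who are tested more often tend to have higher values, or tend to have lower values. The direction need not be known. We work with conditionally Poisson visits and time-constant latent ordering probabilities, and make two main contributions.

First, we identify the safe corrections. We give a necessary and sufficient condition for a count-based weighting estimator to move toward the true stratum mean without passing it. The condition excludes every weight that uses visits without a test, as well as several standard analyses. We then combine safe weights into a consistent estimator with a finite-sample guarantee of doing no harm. It needs a second-moment bound but no lower bound on the test rate.

Second, when the test rate is bounded below, we find how much of the naive bias can be removed. For bounded results we determine the trade-off with total variation sensitivity, including the constant in the exponent, over all procedures. We determine the trade-off with sampling error up to a constant in the exponent, and give confidence intervals that adapt to the unknown naive bias. Under additional conditions, the construction also handles ordering that responds to earlier results. Yang et al. identify scalable estimation under history-dependent ordering as an open problem.

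Several ingredients have precedents. Signed weights for extrapolating Poisson mixtures originate with Good and Toulmin (1956); see also Orlitsky, Suresh and Wu (2016). Our lower bounds use duality and complex analysis in the manner of Polyanskiy and Wu (2019), and Chebyshev moment matching as in Wu and Yang (2019). Chetverikov and Wilhelm (2017) showed that monotonicity removes ill-posedness near constant functions in instrumental variable regression. Ding, VanderWeele and Robins (2017) used monotonicity to order biases under confounding.

Section 2 specifies the model, and Section 3 describes the estimators. Section 4 states the main results, and Section 5 applies them to existing methods. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Method

### 2.1 Model Specification

Consider $n$ patients in one stratum of baseline covariates, followed over $[0,\tau]$. We omit the patient index where possible. A patient has a latent expected number of visits $\eta>0$, an ordering probability $\omega\in(0,1]$ and a biomarker trajectory $Y(\cdot)$.

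Given these quantities, visits form a Poisson process with mean measure $\eta\,\mathrm dF(t)$. Here $F$ is an unknown continuous distribution function common to the stratum. Each visit yields a test independently with probability $\omega$. A test at time $t$ returns $Y(t)$ plus an error.

Let $K$ count the tests and $D$ the visits without a test. Given the latent quantities, they are independent Poisson variables with means
$$\lambda=\eta\omega\qquad\text{and}\qquad\eta-\lambda .$$
Let $\bar Y$ be the average of the patient's results, with $\bar Y=0$ if $K=0$. The target is
$$\mu=\mathrm E(b),\qquad b=\int_0^\tau Y(t)\,\mathrm dF(t).$$
Exposure associations are contrasts of such means. General covariates are treated in Corollary 4.1.

### 2.2 Assumptions

**Assumption 2.1 (Sampling).** Patients are independent and identically distributed according to the model above. Errors have mean zero given the latent quantities, the visit times and the ordering indicators. The outcome is scaled so that $\mathrm E(b^2)\le1$ and $\mathrm E(\bar Y^2)\le1$.

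**Assumption 2.2 (Monotone informativeness).** The function
$$m(s)=\mathrm E(b\mid\lambda>s)$$
is monotone on $\{s\ge0:\operatorname{pr}(\lambda>s)>0\}$.

**Assumption 2.3 (Positivity).** For a known $a>0$, we have $\lambda\ge a$ almost surely.

Write $\mathcal P$ for the laws satisfying Assumptions 2.1 and 2.2, and $\mathcal P_a$ for those also satisfying Assumption 2.3. Positivity is used only where stated.

Assumption 2.2 holds whenever $\mathrm E(b\mid\lambda)$ is monotone. It therefore covers the linear frailty link of Liang et al. (2009) and Du et al. (2025) when $\omega$ is constant in the stratum. It also covers GIVEHR with baseline covariates when the shared factor moves visiting and ordering in the same direction.

**Proposition 2.1.** *Let $U$ and $U'$ be independent standard normal variables. Suppose that*
$$\eta=e^{\gamma_0+\sigma U},\qquad \omega=\Phi(\alpha_0+\delta U+\varsigma U'),\qquad \mathrm E(b\mid U,U')=\mu+\theta U,$$
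*where $\sigma,\delta,\varsigma\ge0$ and $\theta\in\mathbb R$. Then Assumption 2.2 holds.*

### 2.3 Safe Corrections

A *weight* is a real function $w(k,d)$ of at most polynomial growth, with $w(0,d)=0$, whose transform $W=\mathrm E\{w(K,D)\mid\eta,\omega\}$ is positive for all $(\eta,\omega)$. The weight itself may take negative values.

Given the latent quantities and the counts, the test times are independent draws from $F$. Hence $\bar Y$ has conditional mean $b$ on $\{K\ge1\}$, and
$$\widehat\mu_w=\frac{\sum_i w(K_i,D_i)\bar Y_i}{\sum_i w(K_i,D_i)}\ \longrightarrow\ \mu_w=\frac{\mathrm E(bW)}{\mathrm E(W)} \tag{1}$$
almost surely. For an unbounded weight we consider only laws with $\mathrm E\{|w|(1+|\bar Y|)\}<\infty$. A ratio with denominator zero is set to zero.

The *naive* analysis averages the means of all measured patients. It has
$$w_0=\mathbb I(k\ge1),\qquad W_0(\lambda)=1-e^{-\lambda}.$$
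Denote its estimator by $\widehat\mu_0$, its limit by $\mu_0$ and its bias by $B=\mu_0-\mu$.

We call $w$ **safe** if $\mu_w$ lies in the closed interval between $\mu$ and $\mu_0$ for every law in $\mathcal P$. Section 5 shows that this is a demanding benchmark, since the naive analysis is less biased than several more elaborate ones.

## 3 Three-Step Estimation

The first step computes weights and does not use the data. The second forms a confidence interval for each weighted mean. The third combines the intervals.

### 3.1 Step 1: Weights

Fix $a>0$, $\nu>a/4$ and $0<r<1$. Put $q_{-1}=0$, $q_0=1$ and
$$(k+1)q_{k+1}=-\nu q_k-\frac k4\,q_{k-1},\qquad Q(z)=\sum_{k\ge0}q_k\frac{z^k}{k!}. \tag{2}$$
The $q_k$ are rescaled Meixner–Pollaczek polynomials in $\nu$ (Koekoek, Lesky and Swarttouw, 2010). Let $G(s)=Q\{r(s-a)\}^2$ and $g_k=G^{(k)}(0)$. Define
$$\epsilon=\Big(\sum_{j\ge0}g_j\Big)^{-1},\qquad w_{a,\nu,r}(k)=\epsilon\sum_{j<k}g_j. \tag{3}$$

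Throughout, $c$ and $C$ denote positive constants depending only on $a$, unless stated otherwise. Lemma S2 shows that, for all sufficiently large $\nu$ and uniformly in $r$,
$$0<\epsilon\le C\nu\exp(-4\sqrt{ar\nu}),\qquad \|w_{a,\nu,r}\|_\infty\le\frac{2\epsilon\,e^{\pi\nu+a}}{1-r}. \tag{4}$$

### 3.2 Step 2: Weighted Means

For a bounded weight $w(k)$ and a level $\alpha'\in(0,1)$, set
$$\widehat x=\frac1n\sum_iw(K_i)\bar Y_i,\qquad \widehat y=\frac1n\sum_iw(K_i),\qquad \Delta=\|w\|_\infty\sqrt{\frac{2}{n\alpha'}}.$$
If $\widehat y>\Delta$, define
$$I(w,\alpha')=\{x/y:\ |x-\widehat x|\le\Delta,\ |y-\widehat y|\le\Delta\}.$$
Otherwise put $I(w,\alpha')=\mathbb R$. These calculations need only the number of patients and the sum of their means at each value of $K$.

### 3.3 Step 3: Combination

Fix $\alpha\in(0,1)$ and let $\alpha_j=\alpha/\{(j+1)(j+2)\}$ for $j\ge0$. Both constructions below are intersection bounds in the sense of Chernozhukov, Lee and Rosen (2013). Only finitely many of their intervals differ from $\mathbb R$.

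**An estimator without positivity.** For $j\ge1$, let $w_j=w_{1/j,\nu,1/2}$, where $\nu$ is the least positive integer giving $\epsilon\le1/j$. For $j\ge0$, let $l_j$ and $u_j$ be the lower and upper endpoints of $I(w_j,\alpha_j)$. Using the first case that applies, set
$$\widetilde\mu=\begin{cases}\min_j u_j,&\text{if }\min_ju_j<l_0,\\ \max_jl_j,&\text{if }\max_jl_j>u_0,\\ \widehat\mu_0,&\text{otherwise.}\end{cases} \tag{5}$$

**An interval under positivity.** For $j\ge0$, let $\nu_j=\nu_0+j$ and $w_j^+=w_{a,\nu_j,1-1/\nu_j}$, with corresponding constant $\epsilon_j$. Choose $\nu_0=\nu_0(a)$ large enough that (4) holds and every $\epsilon_j\le1/2$. Put $w_j^-=w_j^+-\epsilon_jw_0$ and
$$\mathcal I=[-1,1]\cap\bigcap_{j\ge0}\operatorname{conv}\big\{I(w_j^+,\alpha_j/2)\cup I(w_j^-,\alpha_j/2)\big\}. \tag{6}$$

## 4 Asymptotic and Finite-Sample Properties

### 4.1 Which Corrections Are Safe

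**Theorem 4.1 (Characterization).** *A weight is safe if and only if the following three conditions hold:*

1. *$w(k,d)$ does not depend on $d$;*
2. *$W(\lambda)$ is nondecreasing;*
3. *$W(\lambda)/W_0(\lambda)$ is nonincreasing.*

*If the first condition fails, some law in $\mathcal P$ has $B=0$ and $\mu_w\ne\mu$.*

**Theorem 4.2 (Bias reduction).** *Let $w=w_{a,\nu,r}$ have $\epsilon\le1$. Then $w$ is safe, and $\sqrt n(\widehat\mu_w-\mu_w)$ is asymptotically normal under every law in $\mathcal P$. If also $\operatorname{pr}(\lambda\ge a)>0$, then*
$$|\mu_w-\mu|\le\epsilon|B|+|\mathrm E(b\mid\lambda\ge a)-\mu|.$$
*In particular, $|\mu_w-\mu|\le\epsilon|B|$ throughout $\mathcal P_a$.*

**Corollary 4.1 (Regression).** *Let $\boldsymbol X$ be a bounded covariate vector with $\mathrm E(\boldsymbol X\boldsymbol X^\top)$ nonsingular and $\mathrm E(b\mid\boldsymbol X)=\boldsymbol\beta^\top\boldsymbol X$. Suppose that the conditional law given $\boldsymbol X$ belongs to $\mathcal P_a$, with naive bias $B(\boldsymbol X)$. Regress $\bar Y$ on $\boldsymbol X$ by solving the normal equations with weights $w_{a,\nu,r}(K)$, where $\epsilon<1$. The limit $\boldsymbol\beta_w$ satisfies*
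$$\big\|(\boldsymbol\beta_w-\boldsymbol\beta)^\top\boldsymbol X\big\|_{L^2}\le\frac{\epsilon}{1-\epsilon}\,\|B(\boldsymbol X)\|_{L^2}.$$

The direction of monotonicity may vary with $\boldsymbol X$.

### 4.2 How Much Bias Can Be Removed

We now allow arbitrary procedures. The large-sample limit of a procedure is a functional $T$ of the law $P^{\mathrm{obs}}$ of one complete record, including all visit times. Consider the laws in $\mathcal P_a$ whose results lie in $[-1,1]$. Say that $T$ has *sensitivity* at most $M$ if, for all such laws,
$$|T(P_1^{\mathrm{obs}})-T(P_2^{\mathrm{obs}})|\le M\,\mathrm{TV}(P_1^{\mathrm{obs}},P_2^{\mathrm{obs}}).$$
This is a version of Hampel's (1974) gross-error sensitivity. It bounds the effect of changing a small fraction of the records.

Let $\epsilon_a^*(M)$ be the infimum of those $\epsilon$ for which some such $T$ satisfies $|T-\mu|\le\epsilon|B|$ on this class. Write
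$$\varphi_a(M)=\exp\Big\{-4\sqrt{\frac{a\log M}{\pi}}\Big\}.$$

**Theorem 4.3 (Sharp trade-off).** *For all sufficiently large $M$,*
$$\frac{c\,\varphi_a(M)}{\log M}\ \le\ \epsilon_a^*(M)\ \le\ C\,\varphi_a(M)\log M .$$
*The safe weights (3) attain the upper bound. The lower bound holds even if $\eta$, $\omega$ and the conditional biomarker mean are all nondecreasing functions of one scalar latent variable. If Assumption 2.2 is removed from the definition of the class, then $\epsilon_a^*(M)=1$ for all sufficiently large $M$.*

Thus the least sensitivity at which a remaining fraction $\epsilon$ can be guaranteed is
$$\exp\Big[\Big\{\frac{\pi}{16a}+o(1)\Big\}\log^2(1/\epsilon)\Big]\qquad(\epsilon\to0).$$

A trade-off of the same form governs sampling error. Define
$$R_n(H)=\sqrt n\,\inf_{\widehat\mu}\ \sup_{P\in\mathcal P_a:\ |B|\le H/\sqrt n}\mathrm E|\widehat\mu-\mu|,$$
where the infimum is over all estimators based on the complete records.

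**Theorem 4.4 (Local minimax risk).** *For $H\ge H_0(a)$ and $n\ge n_0(a,H)$,*
$$H\exp\{-9\sqrt{a\log H}\}\ \le\ R_n(H)\ \le\ CH\varphi_a(H)\log H .$$

### 4.3 Finite-Sample Guarantees

**Theorem 4.5 (No harm and adaptive coverage).**

*(a) For every $n$ and every law in $\mathcal P$, the estimator $\widetilde\mu$ lies between $\widehat\mu_0$ and $\mu$ with probability at least $1-\alpha$. If $\alpha\to0$ and $n\alpha\to\infty$, then $\widetilde\mu\to\mu$ in probability.*

*(b) For every $n$ and every law in $\mathcal P_a$, with probability at least $1-\alpha$, the interval $\mathcal I$ contains $\mu$ and has length at most*
$$C(a,\alpha)\,n^{-1/2}H\varphi_a(H)\log H,\qquad H=\max(3,\sqrt n|B|).$$

The interval does not use $B$. Its length is $O(n^{-1/2})$ when $B=O(n^{-1/2})$, and it is $o(|B|)$ when $\sqrt n|B|\to\infty$.

Part (b) also protects other estimators. On the coverage event, projecting any estimate onto $\mathcal I$ cannot increase its error. For an exposure contrast, the same holds for the difference of two stratum intervals, with probability at least $1-2\alpha$.

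### 4.4 History-Dependent Ordering

An abnormal result often prompts another test. To allow this, keep the visiting model and Assumption 2.2, and change the remaining conditions as follows.

- Until the first test occurs, each visit yields a test independently with probability $\omega\ge p$, where $p>0$ is known. Later orders follow an arbitrary rule.
- Each trajectory is constant, $Y(\cdot)\equiv b$, and results lie in $[-1,1]$.
- The first result has mean $b$ given the latent quantities, the visit times and the index $J$ of the visit at which it was taken.

Replace $\bar Y$ in (1) by the first result. The uncorrected analysis still has limit $\mu_0$, and safety is defined as before.

Let $N$ be the total number of visits, and let $w=w_{a,\nu,p/4}$ have $\epsilon\le1$. Give untested patients weight zero and tested patients weight
$$\widetilde w(N,J)=1-\sum_{k=N-J+1}^{N}(-1)^{k-1-N+J}\binom Nk\binom{k-1}{N-J}\{1-w(k)\}. \tag{7}$$

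**Theorem 4.6 (Feedback).** *Under the conditions of this subsection, the following hold.*

*(a) For every later ordering rule, the estimator with weights (7) is root-$n$ asymptotically normal about $\mathrm E\{bW(\lambda)\}/\mathrm E\{W(\lambda)\}$, where $W$ is the Poisson transform of $w$. It is safe and satisfies the bias bounds of Theorem 4.2. Moreover, $\mathrm E(\widetilde w^2)\le(1+3e^{\pi\nu+a})^2$.*

*(b) Take $F$ uniform on $[0,1]$ and the rule that never repeats a test. An integrable weight based only on test times is safe only if it is almost everywhere constant among tested patients.*

Once $w$ is tabulated, (7) takes a number of arithmetic operations linear in the number of visits. The role of visits without a test is now reversed. Without feedback, a safe count weight must ignore them. With unrestricted feedback, a safe weight based only on test times cannot guarantee any correction.

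## 5 Existing Methods

Several familiar analyses take the form (1) within a stratum.

| Analysis | Weight for $k\ge1$ | Transform | Safe |
|---|---|---|---|
| Average of patient means | $1$ | $1-e^{-\lambda}$ | Benchmark |
| Random-intercept model with constant mean and variance ratio $\kappa>0$ | $k/(k+\kappa)$ | $\lambda\int_0^1u^\kappa e^{-\lambda(1-u)}\,\mathrm du$ | No |
| Pooled measurements | $k$ | $\lambda$ | No |
| Measurements weighted by inverse visit count | $k/(k+d)$ | $\omega(1-e^{-\eta})$ | No |
| Good–Toulmin weights | $1-(-1)^k$ | $1-e^{-2\lambda}$ | Yes |

The last row gives a simple safe correction. Keeping only patients with an odd number of tests yields the bias that the naive analysis would have if every test rate were doubled.

### 5.1 Outcome-Only and IP-Only Methods

Inverse intensity ratios built from baseline covariates are constant within a stratum, so they give the pooled estimator. Write $\mu_{\mathrm{RI}}$ and $\mu_{\mathrm{pool}}$ for the random-intercept and pooled limits.

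**Corollary 5.1 (Amplification).** *For every law in $\mathcal P$ for which the limits exist, the three biases below have a common sign, and*
$$|\mu_0-\mu|\le|\mu_{\mathrm{RI}}-\mu|\le|\mu_{\mathrm{pool}}-\mu|.$$
*For each $s>0$, there are laws in $\mathcal P$ with constant $\eta$ and with $\lambda$ concentrated near $s$ along which $(\mu_{\mathrm{pool}}-\mu)/B\to(e^s-1)/s$.*

This proves, for stratum means, an amplification of the kind found numerically by Yang et al. (2026). When $\eta$ is constant, even weighting by the true visit intensity gives the pooled estimator. At three expected tests per patient, its bias can be more than six times the naive bias.

### 5.2 Imputation and Joint Modeling Methods

These methods generally fall outside the class in Theorem 4.1. They remain subject to the lower bounds of Theorems 4.3 and 4.4. Under positivity, their estimates can be projected onto (6), which limits the error caused by a wrong latent distribution or link.

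## 6 Discussion

Monotonicity makes it possible to guarantee improvement over the naive analysis without modeling either stage of data collection parametrically. The guarantee has limits. Safety of two stratum means does not imply safety of their contrast, because the naive biases may cancel. For contrasts, our guarantees are Corollary 4.1 and the projection after Theorem 4.5. These require positivity, which a lognormal frailty does not satisfy. Theorems 4.1, 4.2 and 4.5(a) do apply to the lognormal model of Proposition 2.1. Assumption 2.2 can fail when visiting and ordering respond to health in opposite directions.

Two questions remain open. The constants in the exponents of Theorem 4.4 do not match, and we do not treat latent test rates whose time profile differs between patients. Our intervals also rely on Chebyshev's inequality and will be conservative. We have not evaluated their numerical performance.

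## References

Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Capéraà, P. (1988). Tail ordering and asymptotic efficiency of rank tests. *Annals of Statistics* 16, 470–478.

Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. *Econometrica* 81, 667–737.

Chetverikov, D. and D. Wilhelm (2017). Nonparametric instrumental variable estimation under monotonicity. *Econometrica* 85, 1303–1320.

Ding, P., T. J. VanderWeele and J. M. Robins (2017). Instrumental variables as bias amplifiers with general outcome and confounding. *Biometrika* 104, 291–302.

Du, J., X. Shi and B. Mukherjee (2025). A new statistical approach for joint modeling of longitudinal outcomes measured in electronic health records with clinically informative presence and observation processes. arXiv:2410.13113.

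Good, I. J. and G. H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 45–63.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association* 69, 383–393.

Koekoek, R., P. A. Lesky and R. F. Swarttouw (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer.

Liang, Y., W. Lu and Z. Ying (2009). Joint modeling and analysis of longitudinal data with informative observation times. *Biometrics* 65, 377–384.

Lin, H., D. O. Scharfstein and R. A. Rosenheck (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *Journal of the Royal Statistical Society, Series B* 66, 791–813.

Ma, T., K. A. Verchand, C. Gao and R. J. Samworth (2026). Adaptive confidence intervals with missing data. arXiv:2609.28336.

Neuhaus, J. M., C. E. McCulloch and R. D. Boylan (2018). Analysis of longitudinal data from outcome-dependent visit processes: failure of proposed methods in realistic settings and potential improvements. *Statistics in Medicine* 37, 4457–4471.

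Orlitsky, A., A. T. Suresh and Y. Wu (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113, 13283–13288.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Yang, C.-H., X. Shi and B. Mukherjee (2026). Joint modeling of longitudinal EHR data with shared random effects for informative visiting and observation processes. arXiv:2602.15374.

# Supplementary Material

## S1 Notation

Let $p_k(s)=e^{-s}s^k/k!$. In arguments about a given law in $\mathcal P$, we take $m$ to be nondecreasing. The other case is symmetric. Note that $m(0)=\mu$.

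For a weight depending only on $k$,
$$W(0)=0,\qquad W'(s)=\sum_{k\ge0}p_k(s)\{w(k+1)-w(k)\}. \tag{S1}$$
If $W$ is nondecreasing, Fubini's theorem gives
$$\operatorname{cov}\{b,W(\lambda)\}=\int_0^\infty\{m(s)-\mu\}W'(s)\operatorname{pr}(\lambda>s)\,\mathrm ds. \tag{S2}$$
Also, $\mu_w-\mu=\operatorname{cov}(b,W)/\mathrm E(W)$.

For a signed measure $\zeta$ with nonzero masses $\zeta_j$ at finitely many points $\lambda_1<\lambda_2<\cdots$, write
$$\|\zeta\|=\sum_j|\zeta_j|,\qquad z_k=\sum_j\zeta_j\frac{\lambda_j^k}{k!}.$$

## S2 Preliminary Lemmas

The first lemma is related to the weighted-mean inequalities of Capéraà (1988).

**Lemma S1 (Comparison).** *Let $v(k)$ and $w(k)$ be weights with nondecreasing transforms $V$ and $W$. If $V/W$ is nonincreasing, then $\mu\le\mu_v\le\mu_w$.*

*Proof.* Let $\Gamma_W$ be the probability measure with density $W'(s)\operatorname{pr}(\lambda>s)/\mathrm E(W)$, and define $\Gamma_V$ likewise. By (S2), $\mu_w=\int m\,\mathrm d\Gamma_W$ and $\mu_v=\int m\,\mathrm d\Gamma_V\ge\mu$.

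Fix $t>0$ and put $R=V(t)/W(t)$. Monotonicity of $V/W$ gives
$$V(\lambda\wedge t)\ge R\,W(\lambda\wedge t),\qquad V(\lambda)-V(\lambda\wedge t)\le R\{W(\lambda)-W(\lambda\wedge t)\}.$$
Since $\Gamma_W[0,t]=\mathrm E\{W(\lambda\wedge t)\}/\mathrm E(W)$, it follows that $\Gamma_V[0,t]\ge\Gamma_W[0,t]$. Thus $\Gamma_V$ is stochastically smaller than $\Gamma_W$, and $\mu_v\le\mu_w$. ∎

**Lemma S2 (The weight function).** *The function $G$ of Section 3.1 has the following properties.*

*(a) $|g_k|\le2e^{\pi\nu+a}r^k$ for all $k$.*

*(b) $G$ is nonnegative, is decreasing on $[0,a]$, and is at most one on $[a,\infty)$.*

*(c) $\epsilon^{-1}=\int_0^\infty e^{-s}G(s)\,\mathrm ds$, and (4) holds.*

*Proof.* (a) On $|x|<2$, the function
$$\gamma(x)=(1+x^2/4)^{-1/2}\exp\{-2\nu\arctan(x/2)\}$$
satisfies $(1+x^2/4)\gamma'=-(\nu+x/4)\gamma$. Comparing coefficients with (2) shows that $\gamma(x)=\sum_kq_kx^k$.

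On the unit disc, $|\operatorname{Re}\arctan z|\le\pi/4$. For $0<t<1$ and $|\theta|\le\pi$,
$$|1+te^{i\theta}|\ge\sqrt t\,|1+e^{i\theta}|\ge2\sqrt t\,(1-|\theta|/\pi).$$
Cauchy's formula on circles of radius increasing to 2 therefore yields
$$|q_k|\le2^{-k}e^{\pi\nu/2}\int_0^1(2u)^{-1/2}\,\mathrm du=\sqrt2\,e^{\pi\nu/2}\,2^{-k}.$$
Hence $Q$ is entire. By Leibniz's rule, every derivative of $Q^2$ at zero is bounded by $2e^{\pi\nu}$. Taylor expansion bounds every derivative at $-ra$ by $2e^{\pi\nu+a}$, and the chain rule gives (a).

(b) Recurrence (2) is equivalent to
$$zQ''+Q'+(\nu+z/4)Q=0.$$
We use Sonin's argument (Szegő, 1975, Section 7.31). For $z\ge0$,
$$\frac{\mathrm d}{\mathrm dz}\Big\{Q^2+\frac{z(Q')^2}{\nu+z/4}\Big\}=-\frac{(Q')^2}{\nu+z/4}-\frac{z(Q')^2}{4(\nu+z/4)^2}\le0.$$
The expression in braces equals one at zero, so $|Q|\le1$ on $[0,\infty)$.

Next, $u(x)=Q(-x)$ satisfies $(xu')'=(\nu-x/4)u$ and $u(0)=1$. On $[0,a]$ the coefficient is at least $\nu'=\nu-a/4>0$. Thus $u'>0$ for as long as $u>0$, and so $u$ is positive and increasing on $[0,a]$. This proves (b).

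(c) By (a), termwise integration gives $\int_0^\infty e^{-s}G(s)\,\mathrm ds=\sum_kg_k$. Part (a) also gives the bound on $\|w\|_\infty$. On $[0,a]$,
$$u(x)\ge1+\nu'\int_0^x\frac1y\int_0^yu(t)\,\mathrm dt\,\mathrm dy.$$
Iterating this inequality gives
$$u(x)\ge\sum_{j\ge0}\frac{(\nu'x)^j}{(j!)^2}=I_0(2\sqrt{\nu'x}),$$
where the modified Bessel function satisfies $I_0(y)\ge ce^y/\sqrt{1+y}$. For large $\nu$,
$$\epsilon^{-1}\ge e^{-a}\int_{a-\nu^{-1/2}}^aI_0(2\sqrt{\nu'rx})^2\,\mathrm dx\ge c\,\nu^{-1}e^{4\sqrt{ar\nu}}.$$
The last step uses $\sqrt{\nu a}-\sqrt{\nu'x}=O(1)$ on the range of integration. ∎

**Lemma S3 (Extrapolation).** *Let $\Psi(z)=1+\sum_{k\ge1}c_kz^k/k!$ with $|c_k|\le M$. For all sufficiently large $M$,*
$$\sup_{s\ge a}|\Psi(s)|\ge\frac{c\,\varphi_a(M)}{\log M}.$$

*Proof.* Let $\delta$ be the larger of this supremum and $\varphi_a(M)^2$. We may assume $\delta\le1$. Put $L=\log(Me^a/\delta)$. Then $L=\log M+O(\sqrt{\log M})$, and hence
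$$\sqrt L=\sqrt{\log M}+O(1). \tag{S3}$$

*Step 1: Two bounds on a Laplace transform.* The function $f(s)=\Psi(a+s)/\delta$ is bounded by one on $[0,\infty)$, and $|f^{(k)}(0)|\le e^L$. For $|z|>1$ define
$$\widehat f(z)=\sum_{k\ge0}f^{(k)}(0)z^{-k-1},\qquad\text{so that}\qquad|\widehat f(z)|\le\frac{e^L}{|z|-1}.$$
For $\operatorname{Re}z>1$, the series equals $\int_0^\infty e^{-zs}f(s)\,\mathrm ds$. By analytic continuation, equality holds on the connected set $\{\operatorname{Re}z>0,\ |z|>1\}$. On that set, $|\widehat f(z)|\le1/\operatorname{Re}z$.

*Step 2: Interpolation between the bounds.* Put
$$\rho=\sqrt{\frac{4L}{\pi a}},\qquad h=\frac1\rho,\qquad R=1+2h,\qquad \phi(x)=h\,\widehat f(h-R/x).$$
With $\phi(0)=0$, the function $\phi$ is analytic on the closed unit disc. Step 1 shows that $|\phi|\le e^L$ there, and that $|\phi|\le1$ where $\operatorname{Re}x\le0$.

On the right half-disc, $(4/\pi)\operatorname{Re}\arctan x$ is a bounded harmonic function. It equals zero on the diameter and one on the semicircle. Apply the maximum principle for bounded functions to $\phi(x)\exp\{-(4L/\pi)\arctan x\}$, with exceptional boundary points $\pm i$. Since $|\arctan x|\le\operatorname{artanh}|x|$, we obtain
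$$|\phi(x)|\le\exp\Big(\frac{4L}{\pi}\operatorname{artanh}|x|\Big)\qquad(|x|<1).$$

*Step 3: Inversion.* For large $M$ we have $\rho>2R$. Termwise integration gives
$$\frac1\delta=f(-a)=\frac1{2\pi i}\oint_{|z-h|=\rho}e^{-az}\widehat f(z)\,\mathrm dz.$$
Because $4L/\pi=a\rho^2$,
$$\frac1\delta\le\rho^2\exp\{a\rho+a\rho^2\operatorname{artanh}(R/\rho)\}\le C\rho^2e^{2a\rho}\le CL\exp\{4\sqrt{aL/\pi}\}.$$
By (S3), $\delta\ge c\varphi_a(M)/\log M$. This exceeds $\varphi_a(M)^2$ for large $M$, so $\delta$ equals the supremum. ∎

**Lemma S4 (Two monotone populations).** *Let $\zeta$ have finite support in $[a,S)$. For all sufficiently small $t>0$, there are laws $P_+,P_-\in\mathcal P_a$, with results in $\{-1,1\}$, such that*
$$\mu(P_+)-\mu(P_-)=t\sum_{k\ge0}z_k,\qquad 0\le B(P_\pm)\le\frac{2t\|\zeta\|}{1-e^{-a}},$$
$$\mathrm{TV}(P_+^{\mathrm{obs}},P_-^{\mathrm{obs}})=\frac t2\sum_{k\ge1}|z_k|,\qquad \chi^2(P_+^{\mathrm{obs}}\,\|\,P_-^{\mathrm{obs}})\le2t^2\sum_{k\ge1}\frac{z_k^2}{p_k(S)}.$$
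*Under both laws, $\eta$, $\omega$ and $\mathrm E(b\mid\lambda)$ are nondecreasing functions of $\lambda$.*

*Proof.* Under both laws, let $\lambda=\lambda_j$ with probability $t2^j|\zeta_j|e^{\lambda_j}$. Place the remaining probability at $S$, taking $t$ small enough that it is at least $1/2$. Set $\eta=\lambda+1$ and $\omega=\lambda/(\lambda+1)$, and use the same $F$.

Let $Y(\cdot)\equiv b\in\{-1,1\}$, with no measurement error. Specify $\mathrm E(b\mid\lambda)=h_\pm(\lambda)$ by
$$h_\pm(\lambda_j)=-2^{-j}\,\frac{3\mp\operatorname{sign}\zeta_j}{2},\qquad h_\pm(S)=0.$$
These functions take values in $[-1,0]$. They are nondecreasing because $h_\pm(\lambda_j)\le-2^{-j}\le h_\pm(\lambda_{j+1})$. Their difference at $\lambda_j$ is $2^{-j}\operatorname{sign}\zeta_j$, so the means differ by $t\sum_j\zeta_je^{\lambda_j}=t\sum_kz_k$.

Since $h_\pm\le0$,
$$0\le\operatorname{cov}(h_\pm,1-e^{-\lambda})\le\mathrm E(|h_\pm|e^{-\lambda})\le2t\|\zeta\|.$$
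Dividing by $\mathrm E(W_0)\ge1-e^{-a}$ bounds $B$.

The count $D$ is Poisson with mean one and is independent of $(K,b)$. Given the counts, the visit times have the same distribution under both laws. Thus $(K,b\,\mathbb I(K\ge1))$ is sufficient for the pair.

The probabilities of $K=0$ agree. For $k\ge1$ and $y=\pm1$, the probabilities of $(K,b)=(k,y)$ differ by $ytz_k/2$, and each is at least $p_k(S)/4$. The two divergence statements follow. ∎

## S3 Proofs of Main Results

### S3.1 Proof of Proposition 2.1

It suffices to show that $\mathrm E(U\mid\lambda>s)$ is nondecreasing. If $\varsigma=0$, this holds because $\lambda$ is a nondecreasing function of $U$.

Suppose $\varsigma>0$. Let $\psi$ be the inverse of $\log\Phi$. It is increasing and convex on $(-\infty,0)$, and we set $\psi=\infty$ elsewhere. Then
$$\operatorname{pr}(\log\lambda>y\mid U=u)=1-\Phi\Big\{\frac{\psi(y-\gamma_0-\sigma u)-\alpha_0-\delta u}{\varsigma}\Big\}.$$
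Where this probability is positive, its hazard in $y$ is the product of two factors. One is the normal hazard at the displayed argument, and the other is $\psi'(y-\gamma_0-\sigma u)/\varsigma$. Both are positive and nonincreasing in $u$.

Hence, for $s<s'$, the ratio $\operatorname{pr}(\lambda>s'\mid U=u)/\operatorname{pr}(\lambda>s\mid U=u)$ is nondecreasing in $u$ wherever it is defined. The law of $U$ given $\lambda>s$ therefore increases with $s$ in likelihood ratio order, and so its mean is nondecreasing. ∎

### S3.2 Proof of Theorem 4.1 and Corollary 5.1

Sufficiency in Theorem 4.1 follows from Lemma S1, applied to $w$ and $w_0$.

For necessity, take two equally likely values of $(\eta,\omega)$, with $b=0$ at the first and $b=1$ at the second, and no measurement error. This law belongs to $\mathcal P$ and has $\mu=1/2$. If $W_1$ and $W_2$ are the two values of the transform, then
$$\mu_w=\frac{W_2}{W_1+W_2}. \tag{S4}$$

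First let the two points have the same $\lambda$. Then $B=0$, and $\mu_w=\mu$ only if $W_1=W_2$. If this holds for every such pair, $W$ does not depend on $\eta-\lambda$. Multiplying by $e^\eta$ and comparing power series in $(\lambda,\eta-\lambda)$ gives $w(k,d)=w(k,0)$. This proves the first condition and the final assertion of the theorem.

Next let the two test rates be $s<s'$. Safety requires
$$1\le\frac{W(s')}{W(s)}\le\frac{W_0(s')}{W_0(s)},$$
which gives the other two conditions.

For the corollary, the random-intercept transform is
$$W_\kappa(\lambda)=\lambda\,\mathrm E\Big(\frac1{K+1+\kappa}\Bigm|\lambda\Big)=\lambda\int_0^1u^\kappa e^{-\lambda(1-u)}\,\mathrm du.$$
It is nondecreasing by (S1), and $W_\kappa(\lambda)/\lambda$ is decreasing. The ratio $W_\kappa/W_0$ is the mean of $u^\kappa$ under the density proportional to $e^{\lambda u}$ on $[0,1]$, so it is increasing. Two applications of Lemma S1 give the ordering.

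Finally, take test rates $s$ and $s+h$ with a common value $\eta=s+1$. By (S4), the bias is $hW'(s)/\{4W(s)\}+o(h)$ as $h\downarrow0$. The ratio for $W(\lambda)=\lambda$ and $W=W_0$ tends to $(e^s-1)/s$. ∎

### S3.3 Proof of Theorem 4.2 and Corollary 4.1

By (3) and (S1),
$$W'(s)=\epsilon\,G(s)W_0'(s). \tag{S5}$$
Lemma S2 shows that $W$ increases from zero to one.

The derivative of $W/W_0$ has the sign of $\epsilon GW_0-W$. For $s\le a$, the function $G$ is decreasing, so $W(s)\ge\epsilon G(s)W_0(s)$. For $s\ge a$,
$$W(s)\ge1-\epsilon e^{-s}\ge W_0(s)\ge\epsilon G(s)W_0(s). \tag{S6}$$
Thus $W/W_0$ is nonincreasing with limit one. By Theorem 4.1 the weight is safe, and $W\ge W_0$ everywhere.

Split the integral (S2) at $a$ and divide by $\mathrm E(W)$. For $s<a$ we have $m(s)\le\mathrm E(b\mid\lambda\ge a)$, so the first part is at most $\mathrm E(b\mid\lambda\ge a)-\mu$. By (S5), the second part is at most
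$$\frac{\epsilon\operatorname{cov}(b,W_0)}{\mathrm E(W)}\le\epsilon B.$$
Asymptotic normality follows from the central limit theorem and the delta method, since $w$ is bounded.

On $\mathcal P_a$, the same argument gives
$$0\le\operatorname{cov}(b,W)\le\epsilon\operatorname{cov}(b,W_0)\le\epsilon B,\qquad 1-\epsilon\le W(\lambda)\le1. \tag{S7}$$

For the corollary, put $Z=(\boldsymbol\beta_w-\boldsymbol\beta)^\top\boldsymbol X$. The limiting normal equations and (S7), applied conditionally on $\boldsymbol X$, give
$$(1-\epsilon)\mathrm E(Z^2)\le\mathrm E(WZ^2)=\mathrm E\{Z\operatorname{cov}(b,W\mid\boldsymbol X)\}\le\epsilon\|Z\|_{L^2}\|B(\boldsymbol X)\|_{L^2}.\qquad∎$$

### S3.4 Proof of Theorem 4.3

*Step 1: Upper bound.* Choose $\nu$ so that $16\nu e^{\pi\nu+a}=M$, and take $r=1-1/\nu$. Then $\sqrt{r\nu}=\sqrt{\log M/\pi}+o(1)$. For large $M$, (4) gives
$$\|w\|_\infty\le M/8,\qquad \epsilon\le C\varphi_a(M)\log M\le1/2. \tag{S8}$$
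Take $T=\mu_w$, which satisfies $|T|\le1$ on the class. For two laws in the class,
$$\mu_w(P_2)-\mu_w(P_1)=\frac{\int w(k)\{\bar y-\mu_w(P_1)\}\,\mathrm d(P_2^{\mathrm{obs}}-P_1^{\mathrm{obs}})}{\mathrm E_{P_2}(W)}.$$
The denominator is at least $1/2$, so the sensitivity is at most $8\|w\|_\infty\le M$. Theorem 4.2 supplies the bias bound.

*Step 2: Lower bound.* Suppose that $T$ has sensitivity at most $M\ge2$ and satisfies $|T-\mu|\le\epsilon|B|$, where $\epsilon>0$. Put $\epsilon'=4\epsilon/(1-e^{-a})$. Lemma S4 and the triangle inequality give
$$\Big|\sum_{k\ge0}z_k\Big|\le\epsilon'\|\zeta\|+\frac M2\sum_{k\ge1}|z_k|.$$
Consequently, every finitely supported $\zeta$ on $[a,\infty)$ satisfies
$$|z_0|\le\epsilon'\|\zeta\|+M\sum_{k\ge1}|z_k|. \tag{S9}$$

Embed these measures in $\ell^1([a,\infty))\oplus\ell^1(\{1,2,\dots\})$ by $\zeta\mapsto(\zeta,(z_k)_{k\ge1})$. Give this space the norm on the right of (S9). The functional $z_0$ has norm at most one on the image.

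By the Hahn–Banach theorem, there are a function $\Psi$ on $[a,\infty)$ and numbers $c_k$ such that
$$|\Psi|\le\epsilon',\qquad|c_k|\le M,\qquad z_0=\int\Psi\,\mathrm d\zeta-\sum_{k\ge1}c_kz_k.$$
Taking $\zeta$ to be a point mass at $s\ge a$ shows that $\Psi(s)=1+\sum_{k\ge1}c_ks^k/k!$. Lemma S3 now gives $\epsilon'\ge c\varphi_a(M)/\log M$. Only the one-factor laws of Lemma S4 were used.

*Step 3: Removing monotonicity.* The naive functional has sensitivity at most $4/(1-e^{-a})$ and attains $\epsilon=1$. We show that no smaller value is possible.

Choose $d+1$ nodes in $[a,a+1]$. Let $\zeta$ consist of their Lagrange weights for evaluation at zero. Then $z_0=1$ and $z_1=\dots=z_d=0$. For $k>d$, the interpolation remainder formula gives
$$|z_k|\le\binom k{d+1}\frac{(a+1)^k}{k!}\le\frac{(2a+2)^k}{k!}.$$
Hence $\delta_d=\sum_{k\ge1}|z_k|\to0$ as $d\to\infty$.

Repeat the construction of Lemma S4 with $S=a+2$ and probabilities $t|\zeta_j|e^{\lambda_j}$. Under $P_0$ take $h\equiv0$. Under $P_1$ take $h(\lambda_j)=\operatorname{sign}\zeta_j$ and $h(S)=0$.

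Under $P_0$ we have $\mu=B=0$, which forces $T=0$. Under $P_1$,
$$|T|\le\frac{Mt\delta_d}2,\qquad|\mu-t|\le t\delta_d,\qquad|\mu_0|\le\frac{t\delta_d}{1-e^{-a}}.$$
Divide the inequality $|T-\mu|\le\epsilon|\mu_0-\mu|$ by $t$ and let $d\to\infty$. This gives $\epsilon\ge1$. ∎

### S3.5 Proof of Theorem 4.4

*Upper bound.* Use the weight in (S8) and the estimator $\widehat\mu=\widehat x/\max(\widehat y,1/2)$. By (S7), $\mathrm E(W)\ge1/2$ and $|\mu_w|\le2$. Therefore
$$|\widehat\mu-\mu_w|\le2|\widehat x-\mathrm E\widehat x|+4|\widehat y-\mathrm E\widehat y|,$$
and so
$$\mathrm E|\widehat\mu-\mu|\le\epsilon|B|+6\|w\|_\infty/\sqrt n.$$
Take $M=H\varphi_a(H)$. Then $\sqrt{\log M}=\sqrt{\log H}+O(1)$, so $\varphi_a(M)\le C\varphi_a(H)$. The upper bound follows.

*Lower bound.* Put $S=(\log H)/6$ and $d=\lceil10S\rceil$. Let $\zeta$ consist of the Lagrange weights for evaluation at zero, with nodes at the $d+1$ Chebyshev extrema of $[a,S-1]$. Then $z_0=1$ and $z_1=\dots=z_d=0$.

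The weights alternate in sign. Interpolating the Chebyshev polynomial $T_d$ therefore gives
$$\|\zeta\|=T_d\Big(1+\frac{2a}{S-1-a}\Big)\le\exp\Big(2d\sqrt{\frac a{S-1-a}}\Big)\le C\exp\{8.2\sqrt{a\log H}\}.$$
Moreover,
$$|z_k|\le\|\zeta\|\frac{S^k}{k!},\qquad \sum_{k>d}\frac{S^k}{k!}\le10^{-d}e^{10S}\le e^{-13S}.$$

Apply Lemma S4 with $t=(1-e^{-a})H/(2\|\zeta\|\sqrt n)$, which is admissible for large $n$. Both laws have $|B|\le H/\sqrt n$. For large $H$, their means differ by at least $t/2$. Their chi-squared divergence is at most
$$2t^2\|\zeta\|^2e^{-12S}\le\frac1{2n}.$$
The total variation distance between their $n$-fold products is thus at most $\tfrac12(e^{1/2}-1)^{1/2}<\tfrac12$.

Le Cam's two-point inequality bounds the minimax risk below by $t/8$. Hence $R_n(H)\ge cH/\|\zeta\|$, which exceeds $H\exp\{-9\sqrt{a\log H}\}$ for large $H$. ∎

### S3.6 Proof of Theorem 4.5

By Chebyshev's inequality, $\widehat x$ and $\widehat y$ are both within $\Delta$ of their means with probability at least $1-\alpha'$. On this event, $\mu_w\in I(w,\alpha')$. If also $\mathrm E(W)\ge4\Delta$, then
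$$\sup_{v\in I(w,\alpha')}|v-\mu_w|\le\frac{4\Delta(1+|\mu_w|)}{\mathrm E(W)}. \tag{S10}$$
In each part, the levels sum to $\alpha$. We work on the intersection of the corresponding events.

(a) Every $w_j$ is safe, so $\mu\le\mu_{w_j}\le\mu_0$. Thus $l_j\le u_0$ for all $j$, and the second case of (5) cannot occur. In the first case,
$$\mu\le\min_ju_j<l_0\le\widehat\mu_0.$$
In the third case, $\widetilde\mu=\widehat\mu_0$. This proves the first assertion.

By (S6), the transforms of the $w_j$ tend to one at every $\lambda>0$, and they lie in $[0,1]$. Dominated convergence gives $\mu_{w_j}\to\mu$. Since $n\alpha\to\infty$, (S10) shows that each fixed interval shrinks to its $\mu_{w_j}$.

If $\mu_0=\mu$, consistency follows from the first assertion. If $\mu_0>\mu$, fix $\delta>0$ and choose $j$ with $\mu_{w_j}<\min(\mu_0,\mu+\delta)$. For large $n$ the first case of (5) applies, and $\mu\le\widetilde\mu\le u_j\le\mu+\delta$. The exceptional probability $\alpha$ tends to zero.

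(b) Let $W_j^\pm$ be the transforms of $w_j^\pm$. By (S6), both lie in $[1/2,1]$ on $[a,\infty)$. By (S7),
$$\operatorname{cov}(b,W_j^-)\le0\le\operatorname{cov}(b,W_j^+),$$
and these covariances differ by at most $\epsilon_jB$. Hence
$$\mu_{w_j^-}\le\mu\le\mu_{w_j^+},\qquad \mu_{w_j^+}-\mu_{w_j^-}\le2\epsilon_jB.$$
This proves coverage.

Let $\Delta_j$ be the larger of the two radii at index $j$. If $\Delta_j\le1/8$, then (S10) bounds the length of $\mathcal I$ by $2\epsilon_j|B|+48\Delta_j$. The same bound holds otherwise, because $\mathcal I\subset[-1,1]$. By (4), for every $j$,
$$\sqrt n\,\operatorname{length}(\mathcal I)\le C(a,\alpha)\big(H\nu_je^{-4\sqrt{a\nu_j}}+\nu_j^2e^{\pi\nu_j}\big).$$

For bounded $H$, take $j=0$. For large $H$, take the largest $j$ with $\nu_j^2e^{\pi\nu_j}\le H\varphi_a(H)$. Then $\sqrt{\nu_j}=\sqrt{\log H/\pi}+O(1)$, which gives the stated length. ∎

## S4 Extension: Proof of Theorem 4.6

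(a) Condition on the latent quantities and on $N$, and put $q=1-\omega$. For $1\le j\le N$, the first test occurs at visit $j$ with probability $\omega q^{j-1}$. Later orders do not affect this distribution.

For $1\le k\le N$, define
$$\xi_k=\sum_{l=0}^{k-1}(-1)^l\binom{k-1}{l}\,\mathbb I(J=N-k+1+l),$$
with $\xi_k=0$ for an untested patient. The binomial theorem gives
$$\mathrm E(\xi_k)=\omega^kq^{N-k},\qquad \{\mathrm E(\xi_k^2)\}^{1/2}\le q^{(N-k)/2}(1+\sqrt q)^k.$$

Equation (7) can be written as
$$\widetilde w=\mathbb I(\text{tested})-\sum_{k=1}^N\binom Nk\{1-w(k)\}\xi_k.$$
Its conditional mean is therefore $\sum_{k=1}^Nw(k)\binom Nk\omega^kq^{N-k}$. Averaging over the Poisson distribution of $N$ gives $W(\lambda)$.

Put $A=3e^{\pi\nu+a}$. Since $r=p/4\le1/4$, Lemma S2(a) gives
$$|1-w(k)|=\epsilon\Big|\sum_{j\ge k}g_j\Big|\le Ar^k.$$
Also, $r(1+\sqrt q)\le\omega/2\le1-\sqrt q$. By Minkowski's inequality,
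$$\{\mathrm E(\widetilde w^2)\}^{1/2}\le1+A\{\sqrt q+r(1+\sqrt q)\}^N\le1+A.$$
This bound is uniform in the conditioning variables.

The numerator and denominator of the estimator thus have finite variances, and their summands have means $\mathrm E(bW)$ and $\mathrm E(W)$. The central limit theorem and Theorem 4.2 complete the proof of (a).

(b) Under the stated rule, a weight based on test times is a function $v$ of the first test time. Its transform is
$$V(\lambda)=\int_0^1v(t)\lambda e^{-\lambda t}\,\mathrm dt.$$
If it is safe, the two-point argument in Section S3.2, with $\omega=1$, shows that $V$ is nondecreasing and $V/W_0$ is nonincreasing. Hence $V$ has a finite limit $v_\infty$, and $v_\infty W_0\le V\le v_\infty$.

It follows that the entire function
$$\Theta(z)=\int_0^1\{v(1-u)-v_\infty\}e^{zu}\,\mathrm du$$
satisfies
$$|\Theta(\lambda)|=\frac{e^\lambda}{\lambda}\,|V(\lambda)-v_\infty W_0(\lambda)|\le\frac{v_\infty}{\lambda}\qquad(\lambda>0).$$

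The function $\Theta$ has exponential type and is bounded on the closed left half-plane. The Phragmén–Lindelöf theorem in each right quadrant shows that it is bounded everywhere. By Liouville's theorem it is constant, and its limit along the positive axis is zero. Uniqueness of Laplace transforms gives $v=v_\infty$ almost everywhere. ∎
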